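\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\X{\mathcal X}\def\G{\mathcal G}\def\OO{\mathcal O}\def\RR{\mathcal R}
\def\R{\mathbb R}\def\E{\mathbb E}\def\sF{\mathsf F}\def\sH{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Scheduled Stochastic Gradient Descent with repeated mini-batches reaches\\ the information-theoretic threshold for random quadratic measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Gradient Descent (SGD) is believed to cope with non-convex landscapes better than Gradient Descent (GD), but its limits are poorly understood. For the recovery of an $N$-dimensional signal from $\alpha N$ random quadratic measurements at constant learning rate, Kamali and Urbani estimated thresholds $\alpha\simeq2.28$ for GD and $\alpha\simeq1.84$ for SGD. We prove that SGD on the same unregularized loss can recover the signal exactly for every $\alpha>1$, the information-theoretic limit. The result uses a small batch fraction, mini-batches kept for two consecutive steps, a suitable deterministic learning rate schedule, and either an arbitrarily weak hot start or a spectral start. For noiseless Gaussian polynomial measurements of any degree, we also determine the best threshold that scheduled SGD can reach from an arbitrarily weak hot start on time scales independent of $N$. It is given by the same formula as the threshold of Bayes-optimal message passing. The threshold at constant learning rate remains open.
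\end{abstract}

\maketitle

\section*{Introduction}
Stochastic Gradient Descent (SGD) stores only the current weights and moves them along the gradient of the loss of a few datapoints. A basic question is how much such a simple rule loses, in a high-dimensional non-convex problem, against algorithms that are designed for that problem.

Inference problems make the question quantitative, because an algorithm can be scored by the amount of data it needs to find a hidden signal. The usual benchmark is Bayes-optimal approximate message passing (AMP), which is optimal among first order methods in several standard models \cite{CMW}. Analyses of spiked matrix-tensor models predict that gradient flow and Langevin dynamics fall short of it, because they are slowed down by glassy states \cite{passed,marvels}.

There is evidence that mini-batches help, notably when they persist over several steps \cite{MUZ}. Kamali and Urbani \cite{KU} studied this effect for $\alpha N$ random quadratic measurements, a model going back to \cite{Fyo}. From the equations of dynamical mean field theory (DMFT) they extrapolated a recovery threshold $\alpha\simeq2.28$ for Gradient Descent (GD) and $\alpha\simeq1.84$ for SGD with batch fraction $0.1$. Both are far above the information-theoretic value $\alpha=1$.

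Rigorous DMFT describes multi-pass SGD on bounded time intervals \cite{Gerbelot,FanWang}, but does not by itself locate a threshold. Global guarantees for gradient methods in this model and in related ones \cite{BNS,Kov} require $\alpha$ to exceed a large constant. We are not aware of an earlier result showing that unregularized SGD can reach the AMP threshold in these models.

Here we show that the whole gap can be closed without changing the loss or the update rule. It suffices to use small mini-batches, keep each of them for two steps, and schedule the learning rate. There is no penalty, projection, momentum or averaging. This holds for Gaussian polynomial measurements of any degree, and we prove a matching lower bound.

The mechanism is that two large steps on one small mini-batch almost cancel, and their remainder shrinks the weights. That large steps can reduce norm or sharpness is known from the catapult and edge-of-stability effects \cite{catapult,DNL}. Repeated batches were used for a different purpose in \cite{Dandi}, and the advantage of working at reduced norm appears in \cite{Subag,iron}. We use the shrinkage as a control, and steer the dynamics along a curve of possibly unstable equilibria in the manner of \cite{CT}. The main technical point is that this single control always suffices.

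\section*{The model and the algorithms}
We rescale the weights as $x=\underline w/\sqrt N$, so that the signal $x^*$ is uniform on the unit sphere of $\R^N$. Let $\xi(s)=\sum_{p\in\mathcal P}c_ps^p$, where $c_p>0$ and $\mathcal P$ is a finite set of positive integers with $\max\mathcal P\ge2$. As in \cite{MS}, let
\begin{equation}
f_\mu(x)=\sum_{p\in\mathcal P}\sqrt{c_p}\,\ip{J^{\mu,p}}{x^{\otimes p}},\qquad \mu=1,\dots,M,\qquad M/N\to\alpha>0,
\end{equation}
where the tensors have independent standard Gaussian entries. Thus $\E f_\mu(x)f_\mu(x')=\xi(\ip x{x'})$. We observe the functions $f_\mu$ and the labels $y_\mu=f_\mu(x^*)$.

The model of \cite{KU} is $f_\mu(x)=\sum_{i<j}J^\mu_{ij}x_ix_j$. This is the case $\xi(s)=s^2/2$ with the diagonal terms deleted. We call it the \emph{quadratic model}, and all our statements cover it.

Put $F=N^{-1/2}(f_\mu)_{\mu\le M}$. The square loss per dimension is $\frac12|F(x)-F(x^*)|^2$. The update rule of \cite{KU}, with a time-dependent learning rate, reads
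\begin{equation}
x_N(t+1)=x_N(t)-\frac{\eta(t)}b\,DF(x_N(t))^{T}\sigma(t)\,[F(x_N(t))-F(x^*)].
\label{sgd}
\end{equation}
Here $\sigma(t)$ is the diagonal matrix of the selection variables $\sigma_\mu(t)\in\{0,1\}$. Their histories are i.i.d.\ over $\mu$ and independent of everything else. Their law, the batch fraction $b\in(0,1]$ and the deterministic schedule $\eta(t)$ do not depend on $N$.

In \emph{paired SGD}, the variables $\sigma_\mu(2k)=\sigma_\mu(2k+1)$ are independent Bernoulli variables of mean $b$. A \emph{spiked schedule} has $\eta(2k)=\eta(2k+1)>0$, and this value equals $b^3$ for all but finitely many $k$.

The initial condition is uniform among unit vectors with $\ip{x_N(0)}{x^*}=m_0\in[0,1)$. A positive $m_0$ is called a hot start, and \cite{KU} uses $m_0=10^{-4}$. Performance is measured by the mean square displacement $\Delta_N(t)=|x_N(t)-x^*|^2$.

\section*{Dynamical mean field theory}
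We use a form of DMFT in which the large $N$ limit is again the iteration \eqref{sgd}, for a deterministic polynomial map between Hilbert spaces. For a real Hilbert space $E$ let
\[
\Phi(E)=\bigoplus_{p\in\mathcal P}\mathrm{Sym}^pE,\quad \varphi(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p},\qquad
\Psi(E)=\bigoplus_{p\in\mathcal P}\mathrm{Sym}^{p-1}E,\quad \psi(x)=\bigoplus_p\sqrt{pc_p}\,x^{\otimes(p-1)}.
\]
All scalar products of these maps and their derivatives follow by differentiating
\begin{equation}
\ip{\varphi(x)}{\varphi(x')}=\xi(\ip x{x'}),\qquad \ip{\psi(x)}{\psi(x')}=\xi'(\ip x{x'}).
\label{kernels}
\end{equation}

Fix a time horizon, and let $\Omega$ be the finite probability space of the selection histories of one datapoint. Starting from a plane $\X_0$ with orthonormal basis $e,e'$, define increasing sequences of finite-dimensional spaces by
\[
\G_k=L^2(\Omega)\otimes\Phi(\X_k),\qquad \X_{k+1}=\X_0\oplus\big(\G_k\otimes\Psi(\X_k)\big).
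\]
The completions of their unions satisfy $\G=L^2(\Omega)\otimes\Phi(\X)$ and $\X=\X_0\oplus(\G\otimes\Psi(\X))$.

For $x,v\in\X$, the capitals $X,V$ denote the components in $\G\otimes\Psi(\X)$. We also read them as Hilbert--Schmidt operators from $\Psi(\X)$ to $\G$. Regarding $\varphi(x)$ as a constant function on $\Omega$, define
\begin{equation}
\sF(x)=\sqrt\alpha\,\varphi(x)+X\psi(x),\qquad
D\sF(x)^Tg=\sqrt\alpha\,D\varphi(x)^T\E_\Omega g+g\otimes\psi(x)+D\psi(x)^TX^Tg.
\label{model}
\end{equation}
The derivatives of $\sF$ are bounded on balls, uniformly in $\Omega$. We write
\[
\zeta(x)=\sqrt\alpha\,(\varphi(x)-\varphi(e)),\qquad r(x)=\sF(x)-\sF(e)=\zeta(x)+X\psi(x),\qquad h(x)=\tfrac12|r(x)|^2.
\]
The selection variables act on $\G$ by multiplication. The limit dynamics is
\begin{equation}
x(t+1)=x(t)-\frac{\eta(t)}b\,D\sF(x(t))^T\sigma(t)\,r(x(t)),\qquad x(0)=m_0e+\sqrt{1-m_0^2}\,e'.
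\label{dmft}
\end{equation}

\begin{proposition}\label{p:dmft}
For each fixed $t$, $\Delta_N(t)$ converges in probability to $\Delta(t)=|x(t)-e|^2$.
\end{proposition}

The proof is in Appendix A. It uses Gaussian conditioning \cite{Bolt,AMS}, and the spaces $\X_k$ are close in spirit to the tree expansions of \cite{JP}. We write $\X^\circ\subset\X$ for the space built from a one-point $\Omega$, which describes full-batch dynamics.

\section*{Results}
The threshold is expressed through
\begin{equation}
A(m)=\frac{m\,[\xi(1)-\xi(m)]}{(1-m)\,\xi'(m)},\qquad \alpha_c=\sup_{0<m<1}A(m).
\end{equation}
Convexity gives $A(m)\ge m$, so $\alpha_c\ge1$. The value $\alpha_c$ is finite exactly when $\xi$ has a linear or a quadratic term. The inequality $\alpha>A(m)$ says that the state evolution of Bayes-optimal AMP, $m'/(1-m')=\alpha\xi'(m)/[\xi(1)-\xi(m)]$, gives $m'>m$. The proofs do not use this interpretation.

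\begin{theorem}\label{t:main}
Let $m_0\in(0,1)$. If $\xi'(0)>0$, the value $m_0=0$ is also allowed.

(a) Let $m_1\in(0,1)$ and $\alpha>\sup_{0<m\le m_1}A(m)$. For every sufficiently small $b$ there are a spiked schedule and an even time $T$ for which paired SGD has $\Delta(T)<1-m_1$.

(b) Let $\alpha>\alpha_c$. For every sufficiently small $b$ there is a spiked schedule for which paired SGD has $\Delta(t)\to0$ exponentially fast, and
\[
\lim_{N\to\infty}\mathbb P\big(x_N(t)\to x^*\text{ as }t\to\infty\big)=1.
\]
The bound on $b$ and the schedule may depend on $\xi,\alpha,m_0,m_1$, but not on $N$ or on the data.
\end{theorem}

The converse is the analogue, for this model, of the bound of \cite{CMW}. Here it follows from a linear conservation law of \eqref{dmft}.

\begin{theorem}\label{t:lower}
Let $m_1\in(0,1)$ and $\alpha<A(m_1)$, and suppose that
\begin{equation}
\frac{m_0^2}{1-m_0^2}\le\frac{m_1}{1-m_1}\Big(1-\frac{\alpha}{A(m_1)}\Big).
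\label{weak}
\end{equation}
Then $\Delta(t)\ge1-m_1$ for all $t$, for every batch fraction, selection law and schedule.
\end{theorem}

So $\alpha_c$ is the exact threshold of optimally scheduled SGD. Above it, every hot start leads to recovery under some schedule. Below it, a weak enough hot start leads to recovery under none, when $N\to\infty$ is taken before $t\to\infty$.

In the quadratic model $A(m)=(1+m)/2$, which gives the following.

\begin{corollary}\label{c:quad}
In the quadratic model:

(a) Theorem \ref{t:main}(b) holds for every $\alpha>1$. It also holds, up to the sign of $x^*$, if the hot start is replaced by a top eigenvector of $\sum_\mu y_\mu J^\mu$ with a small fixed norm.

(b) For $\alpha<1$ and large $N$, every estimator has probability zero of returning $\pm x^*$ exactly, even if it is given the hot start.

(c) For $1/2<\alpha<1$, the infimum of $\Delta(t)$ over all times and all algorithms \eqref{sgd} tends to $2(1-\alpha)$ as $m_0\downarrow0$.
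\end{corollary}

The origin of Theorem \ref{t:main} can be seen on one quadratic datapoint. A step multiplies $x$ by $1-aJ^\mu$, where $a$ is proportional to the residual. At a particular learning rate the step reverses the sign of that residual. A second step then multiplies by approximately $1+aJ^\mu$, and the product is $1-a^2(J^\mu)^2$. The first order displacement has cancelled, together with its noise. Averaged over datapoints, what remains is weight decay.

To state this precisely, let $\OO=\{x\in\X^\circ:x\ne0,\ r(x)\ne0\}$. An \emph{admissible path} is a path in $\OO$ made of finitely many arcs. Each arc is either a piece of the gradient flow of $h$ or a radial segment travelled towards the origin.

\begin{proposition}\label{p:sim}
Suppose that an admissible path leads from $x(0)$ to $\bar x$. There is a constant $C$ such that, for all small $b$, paired SGD with some spiked schedule satisfies $|x(T)-\bar x|^2\le Cb$ at some even time $T$.
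\end{proposition}

\begin{proposition}\label{p:steer}
Under the assumptions of Theorem \ref{t:main}(a), an admissible path leads from $x(0)$ to a point $\bar x$ with $|\bar x-e|^2<1-m_1$.
\end{proposition}

The path follows a curve of critical points of $h+\frac\lambda2|x|^2$ along which the overlap with the signal increases. We do not need these points to be local minima. We show that every unstable or marginal eigenvector has a radial component, so that varying $\lambda$ stabilizes it. The two propositions are proved in Appendices B and C, and the theorems and the corollary in Appendices D and E.

\section*{Discussion}
In these models the gap between gradient dynamics and message passing is not forced by the loss or by the simplicity of the SGD update. Paired mini-batches turn the learning rate into a control on the norm of the weights, and that control is enough to reach the AMP threshold. Small batches enter because the gradients of their datapoints are nearly orthogonal and have nearly equal length. A single learning rate then reverses all their residuals at once.

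Several questions remain. We do not compute the threshold of SGD with a constant learning rate and fresh mini-batches, which is the quantity estimated in \cite{KU}. We do not exclude that some schedule lets full-batch GD reach $\alpha_c$. Our schedules are constructed from the limit dynamics, and we have no useful bound on their length or on how large $N$ must be.

\appendix
\section*{Appendix A: Derivation of the DMFT}
We use two standard facts, each valid with probability tending to one.

(F1) The map $F$ and its derivatives are bounded on each fixed ball by constants independent of $N$. This is the usual net bound on the operator norm of a Gaussian tensor.

(F2) If $\alpha>1$, then $|DF(x^*)u|\ge c|u|$ for all $u$. Indeed, given $x^*$, the rows of $\sqrt N\,DF(x^*)$ are i.i.d.\ Gaussian with covariance bounded below. A standard Gaussian $M\times N$ matrix has smallest singular value at least $\sqrt M-\sqrt N-s$, except with probability $2e^{-s^2/2}$ \cite{Ver}.

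In this appendix $o(1)$ is a quantity whose norm tends to zero in probability.

\begin{lemma}\label{l:iso}
For every $k$ there are, with probability tending to one, linear isometries $U:\X_{k+1}\to\R^N$ and $W:\G_k\to\R^M$ with the following properties. We have $Ue=x^*$ and $Ux(0)=x_N(0)$, and $W$ commutes with the selection variables. For all $x\in\X_k$ and $g\in\G_k$,
\begin{equation}
F(Ux)=W\sF(x)+o(1),\qquad DF(Ux)^TWg=U\,D\sF(x)^Tg+o(1).
\label{iso}
\end{equation}
\end{lemma}

\begin{proof}
Condition on the signal, the initial condition and the selections. This fixes $U$ on $\X_0$. Group the datapoints by their history $\omega$. Group $\omega$ has $(\alpha\mathbb P(\omega)+o(1))N$ elements.

Write $F(x)=N^{-1/2}\mathbb J\varphi(x)$, with $\mathbb J$ standard Gaussian in $\R^M\otimes\Phi(\R^N)$. For a subspace $E\subset\R^N$, the tensors with exactly one factor in $E^\perp$ form a subspace isometric to $E^\perp\otimes\Psi(E)$. In it, $D\varphi(x)v=v\otimes\psi(x)$ for $x\in E$ and $v\perp E$.

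We argue by induction. Let $E_k=U\X_k$. At stage $k$ we first reveal the projection of $\mathbb J$ on $\R^M\otimes\Phi(E_k)$ and define $W$ on $\G_k$. We then reveal its projection on $W\G_k\otimes E_k^\perp\otimes\Psi(E_k)$ and define $U$ on $\X_{k+1}$. The sum of these two subspaces contains those revealed earlier. Each subspace is determined by previous information, so the unrevealed part of $\mathbb J$ remains standard Gaussian.

Let $x',g'$ be the projections of $x,g$ on $\X_{k-1},\G_{k-1}$. At stage $0$, the terms below that contain them are absent.

\emph{Values.} The part of $\mathbb J$ revealed at earlier stages contributes to $F(Ux)$ the vector $F(Ux')$, plus the projection of $DF(Ux')U(x-x')$ on $W\G_{k-1}$. The first and last terms of $D\sF(x')^Tg'$ in \eqref{model} lie in $\X_{k-1}$. Therefore
\[
\ip{D\sF(x')^Tg'}{x-x'}=\ip{g'}{(X-X')\psi(x')}.
\]
By induction, the revealed contribution is $W[\sqrt\alpha\,\varphi(x')+X\psi(x')]+o(1)$. Moreover $X\psi(x')=X\psi(x)$.

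Now apply the unrevealed part of $\mathbb J$ to an orthonormal basis of $\Phi(E_k)\ominus\Phi(E_{k-1})$, and split the results by groups. This gives finitely many independent standard Gaussian vectors, up to components in the finite-dimensional space $W\G_{k-1}$. After normalization they are asymptotically orthonormal and orthogonal to that space. Gram--Schmidt within each group extends $W$ to $\G_k$, so that the unrevealed contribution is $\sqrt\alpha\,W[\varphi(x)-\varphi(x')]+o(1)$. This proves the first relation.

\emph{Gradients.} The first relation compares polynomials of bounded degree on a fixed finite-dimensional space, so it can be differentiated. This gives the component of the second relation in $E_k$.

The component in $E_k^\perp$ is the contraction of $N^{-1/2}\mathbb J$, restricted to $W\G_k\otimes E_k^\perp\otimes\Psi(E_k)$, with $g\otimes\psi(x)$. Write $g\otimes\psi(x)=g'\otimes\psi(x')+u$, where $u\in\X_{k+1}\ominus\X_k$. The first term contributes $o(1)$ by induction. An orthonormal basis of $\X_{k+1}\ominus\X_k$ involves only unrevealed coordinates of $\mathbb J$. It gives independent Gaussian vectors in $E_k^\perp$ with covariance $1/N$. Orthonormalizing them extends $U$, and the contribution of $u$ is $Uu+o(1)$. By \eqref{model}, $u$ is exactly the component of $D\sF(x)^Tg$ orthogonal to $\X_k$.

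\emph{The quadratic model.} Add independent diagonal terms and carry out the construction above. It commutes with rotations, so $Ux$ is uniform on a sphere and $|Ux|_\infty=o(1)$. The added map is $z\mapsto D_0(z_i^2)_{i\le N}$, where $D_0$ is a Gaussian matrix of bounded operator norm. Its value and its derivative at $Ux$ are therefore $o(1)$, and \eqref{iso} survives its removal.
\end{proof}

Lemma \ref{l:iso} and (F1) give $x_N(t)=Ux(t)+o(1)$ by induction on $t$. This proves Proposition \ref{p:dmft}. The same argument applies to any starting point in some $\X_k$ and its image under $U$.

\section*{Appendix B: Two steps on the same mini-batch}
Consider one pair of steps, with selection variable $\sigma$ and $\gamma=\eta/b$. Let $\X'\subset\X$ and $\G'\subset\G$ be the spaces built from the earlier selections only, and let $P$ denote the orthogonal projection on either of them. The current point $x$ lies in $\X'$.

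The operator $D\sF(x)$ maps $\X'$ into $\G'$, and its transpose maps $\G'$ into $\X'$. Hence $PD\sF(x)^T=D\sF(x)^TP$. If $u\in\G$, as a function on $\Omega$, depends only on the earlier selections, then $|\sigma u|=\sqrt b\,|u|$. By duality, $|P\sigma u|\le\sqrt b\,|u|$ for every $u\in\G$. Finally, $P\sigma u=bu$ for $u\in\G'$.

\begin{lemma}\label{l:pair}
Let $d$ be the total displacement in the two steps. Put $q=|x|^2$ and $\delta=|\gamma\xi'(q)-2|$. Uniformly for bounded $x$ and $\gamma$,
\begin{align}
|d|&=O(\gamma),& Pd&=-2\gamma b\,\nabla h(x)+O(\gamma^2),\label{small}\\
|d|&=O(b+\delta\sqrt b),& Pd&=-b\gamma^2|r(x)|^2\xi''(q)\,x+O(b^{3/2}+\delta b).\label{large}
\end{align}
\end{lemma}

\begin{proof}
Put $g=\sigma r(x)$. Smoothness gives $d=-2\gamma D\sF(x)^Tg+O(\gamma^2)$, which implies \eqref{small}.

Let $\tilde g=(\sigma-b)r(x)=g+O(b)$. Then $\E_\Omega\tilde g=0$ and $\tilde g\perp\G'$, so \eqref{model} gives $D\sF(x)^T\tilde g=y$ with $y=\tilde g\otimes\psi(x)$. The point after the first step is thus $x_1=x-\gamma y+O(b)$, where $|y|=O(\sqrt b)$. We have
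\[
r(x_1)-r(x)=\sqrt\alpha\,[\varphi(x_1)-\varphi(x)]+X[\psi(x_1)-\psi(x)]+(X_1-X)\psi(x_1).
\]
The first two terms are $O(\sqrt b)$ and, as functions on $\Omega$, depend only on earlier selections. They become $O(b)$ after multiplication by $\sigma$. The third term is $-\gamma\xi'(q)g+O(b)$. Consequently $g_1=\sigma r(x_1)$ satisfies $|g+g_1|=O(b+\delta\sqrt b)$. Now
\[
d=-\gamma D\sF(x)^T(g+g_1)-\gamma\,[D\sF(x_1)-D\sF(x)]^Tg_1,
\]
which gives the bound on $|d|$.

Since $g+g_1=\sigma(g+g_1)$, the projection of the first term of $d$ is $O(b^{3/2}+\delta b)$. Up to the same error, the scalar product of the second term with a unit vector $v\in\X'$ is $-\gamma^2\ip{\tilde g}{D^2\sF(x)[y,v]}$. Here
\[
D^2\sF[y,v]=\sqrt\alpha\,D^2\varphi[y,v]+V\,D\psi\,y+X\,D^2\psi[y,v]+\ip{\psi}{D\psi\,v}\,\tilde g.
\]
The first term is constant on $\Omega$ and the next two lie in $\G'$. All three are orthogonal to $\tilde g$. The last gives $|\tilde g|^2\xi''(q)\ip xv$, and $|\tilde g|^2=b(1-b)|r(x)|^2$.
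\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sim}]
On each arc we choose reference points $\bar x_k\in\X^\circ$, one for each pair of steps.

On a gradient arc, take $\gamma=b^2$ and let $\bar x_k$ be the flow at time $2kb^3$. Put $\tau=b^3$.

On a radial arc, put $\tau=b$ and
\[
\gamma_k=\frac2{\xi'(|\bar x_k|^2)},\qquad \bar x_{k+1}=\big[1-b\gamma_k^2|r(\bar x_k)|^2\xi''(|\bar x_k|^2)\big]\bar x_k.
\]
The arc is a compact subset of $\OO$, so the coefficient of $b$ is bounded above and below by positive constants.

In both cases the reference points come within $O(b)$ of the end of the arc after $O(1/\tau)$ pairs. Let $x_k$ be the iterate after $k$ pairs and put $\epsilon_k=|x_k-\bar x_k|$. On a radial arc, $\delta=O(\epsilon_k)$. By Pythagoras and Lemma \ref{l:pair}, as long as $\epsilon_k\le1$,
\[
\epsilon_{k+1}^2\le|x_k+Pd-\bar x_{k+1}|^2+|d|^2\le(1+C\tau)\epsilon_k^2+C\tau b.
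\]
So each arc multiplies $\epsilon^2+b$ by at most a constant. There are finitely many arcs and the initial error is zero. For small $b$ the condition $\epsilon_k\le1$ therefore persists, and the final squared error is $O(b)$. Afterwards we set $\eta=b^3$.
\end{proof}

\section*{Appendix C: Steering towards the signal}
This appendix takes place in $\X^\circ$.

\begin{lemma}\label{l:fix}
Let $a\in\X_0$ with $\ip ae=m\in(0,1)$, let $\beta>0$, and put
\[
\Theta(s)=|a|^2+\alpha\beta^2\xi'(s)\,[\xi(s)-2\xi(m)+\xi(1)].
\]
If $\Theta(m)\le m$, the equation $x=a-\beta\,\zeta(x)\otimes\psi(x)$ has a solution for which $|x|^2$ is the smallest fixed point of $\Theta$ in $[|a|^2,m]$.
\end{lemma}

\begin{proof}
At $s=m^2$ the bracket equals $\sum_pc_p(1-m^p)^2>0$. Hence $\Theta$ is increasing and convex on $[m^2,m]$, and it maps $[|a|^2,m]$ into itself. Iterate the equation from $x_0=a$. By \eqref{kernels}, $\ip{x_{k+1}}{x_{l+1}}=\Theta(\ip{x_k}{x_l})$. Therefore $\ip{x_k}{x_l}=\Theta^{\circ k}(|a|^2)$ for $k\le l$. These numbers increase to the smallest fixed point, so $(x_k)$ is a Cauchy sequence. Its limit is the required solution.
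\end{proof}

\paragraph*{A curve of equilibria.}
For $m\in(0,m_1]$, take $a=me$ and $\beta=m/(\alpha\xi'(m))$. Then
\[
\Theta(m^2)>m^2,\qquad \Theta(m)=m^2+m(1-m)A(m)/\alpha<m.
\]
By convexity there is a unique fixed point $q\in(m^2,m)$, and $\theta:=\Theta'(q)<1$. Call the solution of Lemma \ref{l:fix} $\hat x=\hat x_m$. It satisfies
\begin{equation}
|\hat x_m-e|^2=q-2m+1<1-m.
\label{dist}
\end{equation}
The number $q$ is continuous in $m$. By Dini's theorem, $|x_k-\hat x_m|^2=q-\Theta^{\circ k}(m^2)$ tends to zero locally uniformly in $m$. So $\hat x_m$ is continuous as well.

From now until the end of Lemma \ref{l:hess}, the objects $r,X,\varphi,\psi$ are evaluated at $\hat x$, and $\xi',\xi''$ without argument are evaluated at $q$. We have $\beta\xi'\le m/\alpha<1$, because $\alpha>A(m)\ge m$. Put
\[
G_0=1-\beta\xi',\qquad \chi=\beta/G_0,\qquad \rho=|r|.
\]
Then $r=G_0\zeta\ne0$ and $G_0=1/(1+\chi\xi')$. We also have
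\begin{equation}
X=-\chi\,r\otimes\psi,\qquad \sqrt\alpha\,D\varphi^Tr=\alpha G_0\xi'\hat x-\frac m\chi\,e,\qquad \theta=\alpha\beta^2\xi'^2+\chi^2\rho^2\xi''.
\label{ids}
\end{equation}
Substituting in \eqref{model} gives $\nabla h(\hat x)=-\lambda_m\hat x$, where
\begin{equation}
\lambda_m=\Lambda(\chi),\qquad \Lambda(R)=\frac1R+R\rho^2\xi''-\frac{\alpha\xi'}{1+R\xi'}.
\label{lambda}
\end{equation}
This multiplier is positive, since $\chi\lambda_m\ge1-\alpha\beta\xi'\ge1-m$.

\begin{lemma}\label{l:hess}
Let $\sH=\nabla^2h(\hat x)+\lambda_m$ and $\mathcal Z=\{e,\hat x\}^\perp$.

(i) There is $c>0$ with $\ip v{\sH v}\ge c|v|^2$ on $\mathcal Z$.

(ii) If $z\ge0$, $v\perp\hat x$ and $(\sH+z)v=0$, then $v=0$.
\end{lemma}

\begin{proof}
Given $z\ge0$, choose $R\in(0,\chi]$ with $\Lambda(R)=\lambda_m+z$. Put $G=1/(1+R\xi')$, so that $RG\le\beta$. Define
\[
Qv=R^{-1}v+(V\psi)\otimes\psi,\qquad Bv=\sqrt\alpha\,(D\varphi\,v)\otimes\psi+r\otimes(D\psi\,v),\qquad K=Q^{-1}B.
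\]
The operator $Q$ is self-adjoint with $Q\succeq1/R$, $Qe=e/R$ and $QX=X/(RG)$.

Let $v\perp\hat x$ and $w=\ip ve$. Then $D\psi\,v\perp\psi$, so
\[
Kv=RG\sqrt\alpha\,(D\varphi\,v)\otimes\psi+R\,r\otimes(D\psi\,v),\qquad |Kv|^2=R^2(\alpha G^2\xi'^2+\rho^2\xi'')|v|^2\le\theta|v|^2.
\]
From \eqref{ids} we get $\sqrt\alpha\ip r{D\varphi\,v}=-mw/\chi$, and hence $\ip X{Kv}=RG\xi'mw$. Since $\ip Xv=-mw$,
\begin{equation}
\ip e{v+Kv}=w,\qquad \ip X{v+Kv}=-Gmw.
\label{proj}
\end{equation}
In particular $K$ preserves $\mathcal Z$, and $1+K$ is invertible on $\mathcal Z$.

Let $u$ be arbitrary. Expand
\[
\nabla^2h[u,v]=\ip{D\sF\,u}{D\sF\,v}+\ip r{D^2\sF[u,v]}.
\]
The terms $XD\psi\,v$ and $XD^2\psi[u,v]$ vanish because $v\perp\hat x$. The term $XD\psi\,u$ is a multiple of $r$, and it drops out because $\ip r{D\sF\,v}=\ip{\nabla h}v=0$. What remains is
\[
\ip u{(\sH+z)v}=\ip u{Qv}+\ip u{Bv}+\ip{Bu}v+\kappa\ip uv-\alpha G_0\xi''(m)\,w\ip ue,
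\]
where $\kappa=\alpha\xi'+\Lambda(R)-1/R=R(\alpha G\xi'^2+\rho^2\xi'')$. The formula for $Kv$ gives
\[
\ip{Bu}{Kv}=\kappa\ip uv-\frac{RG\xi''m}\chi\,w\ip u{\hat x}.
\]
Combining the last two displays,
\begin{equation}
\ip u{(\sH+z)v}=\ip{(Q+B)u}{v+Kv}+\frac{RG\xi''m}\chi\,w\ip u{\hat x}-\alpha G_0\xi''(m)\,w\ip ue.
\label{factor}
\end{equation}
For $u=v\in\mathcal Z$, the right side is $\ip{Q(1+K)v}{(1+K)v}\ge(1-\sqrt\theta)^2|v|^2/R$. Taking $z=0$ proves (i).

For (ii), first take $u\in\mathcal Z$ in \eqref{factor}. This shows that $Q(v+Kv)\perp\mathcal Z$, so $v+Kv$ lies in the span of $e$ and $X$. By \eqref{proj},
\[
v+Kv=we-\frac{Gmw}{|X|^2}X.
\]
Next take $u=X$. From \eqref{ids},
\[
\ip X{\hat x}=|X|^2=\chi^2\rho^2\xi',\qquad \ip{BX}X=-|X|^2(\alpha\beta\xi'^2+\chi\rho^2\xi'').
\]
Using $G(1+R\xi')=1$, Eq.~\eqref{factor} becomes
\[
0=-\frac{mw}R\,\big[1-RG\,\alpha\beta\xi'^2-R\chi\rho^2\xi''\big].
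\]
The bracket is at least $1-\theta>0$. Hence $w=0$, so $v\in\mathcal Z$, and (i) gives $v=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:steer}]
Let $\RR$ be the closure of the set of endpoints of admissible paths from $x(0)$. Consider the controlled flow
\begin{equation}
\dot x=-\nabla h(x)-\lambda(t)\,x,\qquad \lambda(t)\ge0\text{ continuous}.
\label{control}
\end{equation}
On a compact time interval, it is approximated uniformly by alternating short gradient arcs and radial contractions (Lie--Trotter splitting). Since $\OO$ is open, a solution that starts in $\RR$ and stays in $\OO$ remains in $\RR$. We show that $I=\{m\in(0,m_1]:\hat x_m\in\RR\}$ is open and non-empty. It is closed by continuity, so it then contains $m_1$, and \eqref{dist} concludes the proof.

\emph{The set $I$ is open.} Let $m\in I$. By Lemma \ref{l:hess}(i), the spectrum of $\sH$ below $c$ consists of at most two eigenvalues, counted with multiplicity. Let $\mathcal U$ be the span of the eigenvectors with non-positive eigenvalue. On $\mathcal U^\perp$ the operator $\sH$ is bounded below by a positive constant.

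We use the Hautus test and pole placement \cite{Sontag} in the following form. If $S$ is a symmetric matrix and no eigenvector of $S$ is orthogonal to $v$, there is a linear form $\ell$ such that $-S-v\ell$ has its spectrum in the open left half-plane. By Lemma \ref{l:hess}(ii), this applies to $\sH$ on $\mathcal U$, with $v$ the projection of $\hat x_m$. Extend $\ell$ by zero on $\mathcal U^\perp$. The operator $-\sH-\hat x_m\ell$ is block triangular with stable diagonal blocks. It is therefore strictly dissipative in an equivalent Hilbert norm.

For $m'$ close to $m$, use the control $\lambda=\lambda_{m'}+\ell(x-\hat x_{m'})$ in \eqref{control}. The resulting vector field vanishes at $\hat x_{m'}$. By continuity, its derivative is uniformly dissipative on a fixed ball around $\hat x_m$. We take this ball small enough that it lies in $\OO$ and that $\lambda>0$ on it. For $m'$ close enough to $m$, the solution from $\hat x_m$ stays in the ball and converges to $\hat x_{m'}$. Hence $m'\in I$.

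\emph{The set $I$ is non-empty.} For $0<\epsilon\le1$ we have $r(\epsilon x(0))=\zeta(\epsilon x(0))\ne0$, because $\epsilon x(0)\neq\pm e$. So we can first contract to $\epsilon x(0)$. Also $r\ne0$ in a neighbourhood of the origin.

Suppose first that $\xi'(0)>0$. As $m\to0$, we have $\hat x_m\to0$ and $\lambda_m\ge(1-m)/\chi\to\infty$. For small $m$, the function $h+\frac12\lambda_m|x|^2$ is strongly convex on the unit ball. For small $\epsilon$, its gradient flow from $\epsilon x(0)$ stays near the origin and converges to $\hat x_m$. Since $\ip{\nabla h(0)}e=-\alpha\xi'(0)<0$, the overlap with $e$ is positive at all positive times. So the flow stays in $\OO$, and $m\in I$.

Suppose now that $\xi'(0)=0$. The hypothesis forces $\xi''(0)>0$ and $\alpha>\xi(1)/\xi''(0)$. Put
\[
a_0=\alpha\xi''(0),\qquad s_0=\sqrt{\alpha\xi(1)\xi''(0)}<a_0.
\]
By \eqref{model}, $\nabla h(x)=-Yx+O(|x|^2)$, where
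\begin{equation}
Y=a_0\,ee^T+s_0(L+L^T),\qquad Lv=\frac{\sqrt\alpha}{s_0}\,\varphi(e)\otimes D\psi(0)v.
\label{Y}
\end{equation}
The map $L$ is an isometry with $L^Te=0$. Hence $\sum_{k\ge0}(s_0/a_0)^kL^ke$ is an eigenvector of $Y$, with eigenvalue $\lambda_0=a_0+s_0^2/a_0>2s_0$. Let $v_1$ be its normalization. Since $Y$ is a positive rank-one perturbation of an operator of norm at most $2s_0$, this eigenvalue is simple and the rest of the spectrum lies in $[-2s_0,2s_0]$.

We have $\ip{x(0)}{v_1}>0$ because $m_0>0$. The gradient flow from $\epsilon x(0)$ is $\epsilon[e^{tY}x(0)+O(\epsilon)]$ at a fixed time $t$. Taking $t$ large and then $\epsilon$ small, we reach a direction as close to $v_1$ as we wish. We can then contract to any smaller norm.

As $m\to0$, Eq.~\eqref{lambda} gives $\lambda_m\to\lambda_0$. The unit vector $\hat x_m/|\hat x_m|$ is an approximate eigenvector of $Y$ with eigenvalue $\lambda_m$, and it has positive overlap with $e$. It therefore tends to $v_1$.

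Finally, on the sphere of radius $|\hat x_m|$ use the control $\lambda=-\ip{\nabla h(x)}x/|x|^2$, which preserves the norm. The direction $u=x/|x|$ obeys $\dot u=Yu-\ip u{Yu}u$, up to a perturbation of $C^1$ size $O(|\hat x_m|)$. By the spectral gap, for small $m$ this flow contracts distances on a fixed cap around $v_1$, and $\lambda>0$ there. It has the equilibrium $\hat x_m/|\hat x_m|$. From a direction close enough to $v_1$ it converges to this equilibrium, so $m\in I$ for small $m$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{t:main}}
Part (a) follows from Propositions \ref{p:sim} and \ref{p:steer}.

For (b), note that $\alpha>1$. Work at finite $N$ on the event (F1)--(F2), and write $u=x-x^*$. There are $c,\delta_0>0$, depending only on $\xi$ and $\alpha$, such that
\[
\ip{DF(x)u}{F(x)-F(x^*)}\ge c|u|^2\qquad\text{for }|u|\le\delta_0.
\]
In this ball, a pair of steps with $\eta=b^3$ maps $u$ to
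\[
u'=u-2b^2DF(x)^T\sigma\,[F(x)-F(x^*)]+O(b^4|u|).
\]
Averaging over the new mini-batch gives, for small $b$,
\[
\E_\sigma|u'|^2\le(1-4cb^3+Cb^4)|u|^2\le(1-cb^3)|u|^2.
\]
Let $u_k$ be the error after $k$ such pairs, and let $\tau$ be the first $k$ with $|u_k|>\delta_0$. The supermartingale inequality gives
\begin{equation}
\mathbb P(\tau<\infty\mid u_0)\le\frac{|u_0|^2}{\delta_0^2},\qquad \E\big[|u_k|^2;\,\tau>k\mid u_0\big]\le(1-cb^3)^k|u_0|^2.
\label{super}
\end{equation}
On $\{\tau=\infty\}$ the error tends to zero almost surely. The error in the middle of a pair is at most twice that at its start.

Apply (a) with $1-m_1\le\delta_0^2/4$, and keep $\eta=b^3$ from time $T$ on. Then $\mathbb P(\tau=\infty)\ge3/4-o(1)$. Since $\Delta_N(T+2k)$ has a deterministic limit, \eqref{super} yields
\[
\Delta(T+2k)\le\tfrac43(1-cb^3)^k\Delta(T).
\]
Now apply \eqref{super} from time $T+2k$. The upper limit, as $N\to\infty$, of the probability of not converging to $x^*$ is at most $\Delta(T+2k)/\delta_0^2$. The schedule does not depend on $k$, so we may let $k\to\infty$. \qed

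\section*{Appendix E: The lower bound and the quadratic model}
\begin{proof}[Proof of Theorem \ref{t:lower}]
Apply Lemma \ref{l:fix} with
\[
a=m_1e+\frac{(1-m_1)m_0}{\sqrt{1-m_0^2}}\,e',\qquad \beta=\frac{1-m_1}{\xi(1)-\xi(m_1)}.
\]
Here $\Theta(m_1)=|a|^2+m_1(1-m_1)\alpha/A(m_1)$, so the condition $\Theta(m_1)\le m_1$ is exactly \eqref{weak}. We obtain $v=a-\beta\zeta(v)\otimes\psi(v)$ with $|v|^2\le m_1$. The vector $n=e-v$ satisfies
\[
\ip n{x(0)}=0,\qquad \ip ne=1-m_1,\qquad |n|^2\le1-m_1.
\]
We claim that $\ip n{x(t)}=0$ for all $t$.

Write $x_t=x(t)$, $m(t)=\ip{x_t}e$ and $g_t=\sigma(t)r(x_t)$. Induction in \eqref{model} and \eqref{dmft} shows that $X_t$ is a linear combination of the $g_s\otimes\psi(x_s)$ with $s<t$, and that
\[
g_t=k_t\,\varphi(e)+\sum_{s\le t}k_{ts}\,\varphi(x_s)
\]
for real functions $k_t,k_{ts}$ on $\Omega$. Indeed, these two statements and \eqref{kernels} give
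\[
D\sF(x_t)^Tg_t=g_t\otimes\psi(x_t)+\sqrt\alpha\,(\E_\Omega k_t)\,\xi'(m(t))\,e+\text{a linear combination of }x_0,\dots,x_t,
\]
which yields them at the next time.

Suppose that $n\perp x_s$, that is $\ip v{x_s}=m(s)$, for all $s\le t$. Then $\zeta(v)\perp\varphi(x_s)$ for these $s$, and $\ip{\psi(v)}{\psi(x_t)}=\xi'(m(t))$. Therefore
\[
\ip n{D\sF(x_t)^Tg_t}=\sqrt\alpha\,(\E_\Omega k_t)\,\xi'(m(t))\,\big[\beta(\xi(m_1)-\xi(1))+1-m_1\big]=0.
\]
This proves the claim. By Cauchy--Schwarz, $|x(t)\mp e|^2\ge\ip ne^2/|n|^2\ge1-m_1$ for both signs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:quad}]
Part (c) and the first sentence of (a) follow from the two theorems with $A(m)=(1+m)/2$.

For the spectral start, let $Y_N=N^{-1}\sum_\mu y_\mu J^\mu$, so that $Y_Nx=DF(x)^TF(x^*)$. With the diagonal terms present, and given the labels, the compression of $Y_N$ to the orthogonal complement of $x^*$ is a GOE matrix of norm $2s_0+o(1)$. Deleting those terms changes $F(x^*)$ by $o(1)$ and removes a diagonal matrix with entries $O(\sqrt{\log N/N})$. By (F1) and interlacing, the second eigenvalue of $Y_N$ is at most $2s_0+o(1)$.

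Lemma \ref{l:iso} gives $Y_NUx=UYx+o(1)$ on each $\X_k$, with $Y$ as in \eqref{Y}. Hence the image under $U$ of a long enough truncation of $v_1$ is arbitrarily close to a top eigenvector of $Y_N$. Both dynamics are odd, and they are Lipschitz on bounded sets over a fixed number of steps. So Proposition \ref{p:dmft} holds, up to sign, with $x(0)$ a small positive multiple of $v_1$. For this model, Appendices B--D used only that $x(0)\in\X^\circ$, that $\ip{x(0)}{v_1}>0$, and that $\epsilon x(0)\in\OO$ for $0<\epsilon\le1$. They therefore apply.

For (b), condition on the functions $f_\mu$, on the hot start and on any randomness of the estimator. The signal is then uniform on a sphere of dimension $N-2>M$. Outside a null set, the polynomial map $F$ has locally constant rank on this sphere, so locally it is a projection with fibres of positive dimension. An estimator is correct on at most two points of each fibre. By Fubini's theorem, these points form a null set.
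\end{proof}

\begin{thebibliography}{99}
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu, \emph{The estimation error of general first order methods}, COLT (2020).
\bibitem{passed} S. Sarao Mannelli, F. Krzakala, P. Urbani and L. Zdeborov\'a, ICML (2019).
\bibitem{marvels} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani and L. Zdeborov\'a, Phys. Rev. X \textbf{10}, 011057 (2020).
\bibitem{MUZ} F. Mignacco, P. Urbani and L. Zdeborov\'a, Mach. Learn.: Sci. Technol. \textbf{2}, 035029 (2021).
\bibitem{KU} P. J. Kamali and P. Urbani, arXiv:2309.04788 (2023).
\bibitem{Fyo} Y. V. Fyodorov, J. Stat. Phys. \textbf{175}, 789 (2019).
\bibitem{Gerbelot} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborov\'a, arXiv:2210.06591 (2022).
\bibitem{FanWang} Z. Fan and L. Wang, arXiv:2601.21093 (2026).
\bibitem{BNS} S. Bhojanapalli, B. Neyshabur and N. Srebro, \emph{Global optimality of local search for low rank matrix recovery}, NeurIPS (2016).
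\bibitem{Kov} F. Kova\v{c}evi\'c, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli, arXiv:2602.02431 (2026).
\bibitem{catapult} A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari, arXiv:2003.02218 (2020).
\bibitem{DNL} A. Damian, E. Nichani and J. D. Lee, \emph{Self-stabilization: the implicit bias of gradient descent at the edge of stability}, ICLR (2023).
\bibitem{Dandi} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a and F. Krzakala, arXiv:2402.03220 (2024).
\bibitem{Subag} E. Subag, Comm. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{iron} G. Biroli, C. Cammarota and F. Ricci-Tersenghi, J. Phys. A \textbf{53}, 174003 (2020).
\bibitem{CT} J.-M. Coron and E. Tr\'elat, SIAM J. Control Optim. \textbf{43}, 549 (2004).
\bibitem{MS} A. Montanari and E. Subag, arXiv:2306.13326 (2023).
\bibitem{Bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
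\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, arXiv:2001.00904 (2020).
\bibitem{JP} C. Jones and L. Pesenti, arXiv:2404.07881 (2024).
\bibitem{Ver} R. Vershynin, arXiv:1011.3027 (2010).
\bibitem{Sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. (Springer, 1998).
\end{thebibliography}

\end{document}
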